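\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\dist}{dist}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\title{Polynomially Large Basins of Pure Nash Equilibria\\
under Replicator Dynamics in Gaussian Random Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
For $n\times n$ bimatrix games with independent standard normal payoffs, we show
that, with probability tending to one, every pure Nash equilibrium attracts at
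least a fraction $n^{-C_0}$ of the initial states under replicator dynamics.
Initial states are uniformly distributed, and $C_0$ is a large absolute constant.
Hirota's payoff-based capture regions, with all nontarget actions selected and
all shifts allowed, contain only an exponentially small fraction. We also
determine how long the flow must be followed to certify a polynomial fraction.
At least $n^{-C_0}$ of the initial states enter a capture region by time
$\sqrt n$, whereas for fixed $\varepsilon>0$ the fraction entering by time
$(1-\varepsilon)\sqrt n$ is smaller than every power of $n$. The proof shows that
the covariance of cumulative payoffs asymptotically solves Liouville's equation,
whose solution blows up at time $\sqrt n$. We justify this description
polynomially close to the singularity, where reaching the equilibrium is only a
polynomially rare event.
\end{abstract}

\section{Introduction}
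A certified region can be small because the certificate is weak or because the
basin itself is small. Hirota \cite{Hirota1} constructs payoff-based
\emph{capture regions} inside the basin of any strict pure Nash equilibrium under
replicator dynamics. In experiments on random games, their probability falls to
less than one percent at six actions \cite[Table~1]{Hirota1}. This leaves open
how much room for improvement there is in large games. For Gaussian payoffs we
show that the room is exponential: the capture regions are exponentially small,
while the basin is at least polynomially large.

\paragraph{Contributions.}
All results concern independent standard normal payoffs, uniformly distributed
initial states, and the limit $n\to\infty$.
\begin{enumerate}
\item \emph{A polynomial lower bound on the basin.} With probability tending to
one, every pure Nash equilibrium has basin probability at least $n^{-C_0}$
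(Theorem~\ref{thm:main}). The proof gives $C_0=10^6$. With all nontarget actions
selected, the union of the capture regions over all shifts has probability at
most $2^{1-n/5}$.
\item \emph{A sharp time threshold.} The fraction of initial states that have
entered this union is smaller than every power of $n$ at time
$(1-\varepsilon)\sqrt n$, and at least $n^{-C_0}$ at time $\sqrt n$
(Theorem~\ref{thm:main}).
\item \emph{A closed form for typical trajectories.} For $T,T'<1$, the overlap
$n\ip{p(T\sqrt n)}{p(T'\sqrt n)}$ tends to $2/(1-TT')^2$
(Theorem~\ref{thm:overlap}). The description remains valid when $1-T$ is a small
negative power of $n$ (Proposition~\ref{prop:typical}).
\end{enumerate}

\paragraph{Related work.}
The closest work is \cite{Hirota1}, which also observes that the preimages of a
capture region under the flow exhaust the basin \cite[Remark~7.2]{Hirota1}.
Theorem~\ref{thm:main} measures these preimages in random games. In the worst
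case, basin probabilities are noncomputable already when one player has three
actions \cite[Theorem~1]{Hirota2}. Panageas and Piliouras \cite{PP} compute and
bound basins in potential games. For the ensemble considered here, we know of no
published lower bound that is better than exponentially small.

A large random game has a pure equilibrium with probability tending to $1-1/e$
\cite{GGN}. Best-response dynamics in such games are studied in
\cite{Heinrich,KLZ}. There each step reveals one row or column, whereas a
replicator trajectory depends on every payoff from the start. Opper and Diederich
\cite{OD} and Galla and Farmer \cite{GF} analyse random replicator and learning
dynamics by the nonrigorous methods of dynamical mean-field theory.

Three of our tools are borrowed. Conditioning a Gaussian matrix on adaptively
chosen products is the method of Bolthausen \cite{Bolthausen} and Bayati and
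Montanari \cite{BM}. Celentano, Cheng and Montanari \cite{CCM} apply this method to
discretized flows to prove mean-field limits on bounded time intervals. Deleting
one action to create independence is the cavity method \cite{MPV}. The
contribution is to follow the dynamics for a mean-field time of order $\log n$,
and then through a rare event in which the mean-field description breaks down.

\section{Capture regions and basins in Gaussian games}\label{sec:results}
This section recalls the capture regions and states the two theorems.

Both players have actions $0,\ldots,n-1$, and the $2n^2$ entries of $A,B$ are
independent standard normal variables. Let $\phi_\tau$ be the flow of
\begin{equation}\label{eq:rep}
 \dot p_i=p_i((Aq)_i-p^\top Aq),\qquad
 \dot q_j=q_j((B^\top p)_j-p^\top Bq),
\end{equation}
and let $\nu$ be the product of the uniform probability measures on the two
simplices. Almost surely, every pure Nash equilibrium is strict.

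\paragraph{Capture regions.}
Given a strict pure equilibrium $(t,u)$ and real shifts $\kappa_k,\mu_l$, set
$X=\min_{k\ne t}(\log(p_t/p_k)-\kappa_k)$,
$Y=\min_{l\ne u}(\log(q_u/q_l)-\mu_l)$, and
\[
 F(y)=\min_{k\ne t}\ \inf_{0<\rho_l\le e^{-\mu_l-y}}
 \frac{A_{tu}-A_{ku}+\sum_{l\ne u}(A_{tl}-A_{kl})\rho_l}{1+\sum_{l\ne u}\rho_l}.
\]
Define $G(x)$ by interchanging the players. Both functions are nondecreasing.
For base points with $G(X_0)\ge0$ and $F(Y_0)\ge0$, put
$E=\int_{X_0}^X|G|+\int_{Y_0}^Y|F|$. By \cite[Theorem~2.2]{Hirota1}, the set of
interior states with $E>0$ is forward invariant and lies in the basin of $(t,u)$.
Let $\cS$ be the union of these sets over all shifts and base points.

\begin{theorem}\label{thm:main}
Fix $\varepsilon\in(0,1)$ and $M>0$, and let $C_0=10^6$. With probability tending
to one as $n\to\infty$, every pure Nash equilibrium $(t,u)$ of the Gaussian game
satisfies:
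\begin{enumerate}
\item[(i)] $\nu(\cS)\le2^{1-n/5}$;
\item[(ii)] $\nu(\phi_{(1-\varepsilon)\sqrt n}^{-1}(\cS))\le n^{-M}$;
\item[(iii)] $\nu(\operatorname{basin}(t,u))\ge\nu(\phi_{\sqrt n}^{-1}(\cS))\ge n^{-C_0}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:overlap}
Fix $\varepsilon\in(0,1)$, and draw the initial state from $\nu$ independently of
the Gaussian game. With probability $1-n^{-\omega(1)}$, uniformly for
$T,T'\in[0,1-\varepsilon]$,
\[
 n\ip{p(T\sqrt n)}{p(T'\sqrt n)}=\frac{2}{(1-TT')^2}+O(n^{-1/5}),
\]
and the same holds for $q$.
\end{theorem}

\paragraph{Notation.}
Write $L=\log n$ and $a=10^{-7}$. Throughout, $n$ is sufficiently large, and $C$
and all implied constants are independent of $n$. A quantity is \emph{negligible}
if it is smaller than every fixed power of $n$. An event holds \emph{with
overwhelming probability} (w.o.p.) if its complement has negligible probability.
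All such bounds are uniform in the deterministic initial states considered.

We write $|\cdot|$ for the Euclidean norm, $v\circ w$ for the coordinatewise
product, and $\Pi_V$ for orthogonal projection onto $V$. Exponentials of vectors
are taken coordinatewise. The target will be $(0,0)$, and $v^\circ=v-v_0e_0$
denotes the nontarget part of $v$.

For an initial state $z=(p(0),q(0))$, possibly with zero coordinates, set
$r=\int_0^\tau q$ and $s=\int_0^\tau p$. Then \eqref{eq:rep} becomes
\begin{equation}\label{eq:cum}
 \dot s=P_z(r):=\frac{p(0)\circ e^{Ar}}{\ip{p(0)}{e^{Ar}}},\qquad
 \dot r=Q_z(s):=\frac{q(0)\circ e^{B^\top s}}{\ip{q(0)}{e^{B^\top s}}}.
\end{equation}
We call the coordinates of $Ar$ and $B^\top s$ \emph{scores}. Every statement
about one player is also used with the players interchanged.

\paragraph{Idea of the construction.}
Most actions have probability about $1/n$, and together they produce payoffs of
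order $n^{-1/2}$. The two target actions start to reinforce each other when their
probabilities are near $n^{-1/2}$, so their scores must gain about $L/2$. If
scores have variance $V$, this gain has probability about $\exp(-L^2/(8V))$, which
is polynomial only when $V$ is at least of order $L$. At time $T\sqrt n$ the variance is
$-2\log(1-T^2)$, so we follow the dynamics until $1-T$ is of order $n^{-2a}$
(Sections~\ref{sec:query} and~\ref{sec:cov}). Section~\ref{sec:capture} shows that
a suitable path of the target scores leads into $\cS$. Section~\ref{sec:count}
shows that, in a typical game, a polynomial fraction of the initial states
produces such a path.

\section{Low-dimensional approximation of trajectories}\label{sec:query}
We show that a trajectory can be reconstructed from polylogarithmically many
matrix--vector products (Proposition~\ref{prop:sim}). On the span of these
vectors, the payoff matrices are exactly Gaussian.

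A \emph{procedure} is a deterministic measurable rule that successively chooses
\emph{queries} $v$ and observes $Av$ or $B^\top v$. Each choice depends only on
earlier answers. Let $\cE$ and $\cF$ be the spans of the queries to $A$ and to
$B^\top$. Orthonormalize the queries as they are made. Given the past, each matrix
is still standard Gaussian on the orthogonal complement of its earlier queries.
The answers to the orthonormalized queries are therefore independent standard
Gaussian vectors.

Thus, if there are at most $K\le n$ queries to $A$, then after padding,
$A|_{\cE}$ is represented in this basis by an $n\times K$ standard Gaussian
matrix. Conditionally on an initial stage of the procedure, the same is true for
the directions added after that stage.

\begin{lemma}\label{lem:gauss}
Let $H$ be an $n\times K$ standard Gaussian matrix, with $1\le K\le n$. W.o.p., the
following hold for all $\gamma\in\mathbb R^K$.
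\begin{enumerate}
\item[(a)] $\|H\gamma\|_\infty\le(\sqrt K+L^{0.6})|\gamma|$.
\item[(b)] $|w\circ H\gamma|\le L(|w|+\sqrt K\|w\|_\infty)|\gamma|$ for all $w\in\mathbb R^n$.
\item[(c)] Let $W\subseteq\mathbb R^n$ be a subspace fixed in advance, and let $K$ and
$\dim W$ be bounded by a fixed power of $L$. If $w\in W$, $|\gamma|^2\le25aL$, and
$(H\gamma)_i\le0.03L$ on the support of $w$, then
\[
 \Bigl|\sum_iw_i\bigl(e^{(H\gamma)_i}-e^{|\gamma|^2/2}\bigr)\Bigr|\le n^{0.04}|w|.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
A standard Gaussian vector in $\mathbb R^K$ has norm above $\sqrt K+x$ with
probability at most $e^{-x^2/2}$, which gives (a). A $K\times K$ standard Gaussian
matrix has norm above $2\sqrt K+x$ with probability at most $e^{-x^2/2}$
\cite[Theorem~II.13]{DS}. By a union bound, w.o.p.\ every set of $K$ rows of $H$
has norm at most $L\sqrt K$. Sort the $|w_i|$ in decreasing order and split them
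into blocks of size $K$. The block maxima of $w_i^2$ sum to at most
$\|w\|_\infty^2+|w|^2/K$, which gives (b).

For (c), let $h(x)=e^{\min\{x,0.03L\}}$. Its supremum and Lipschitz constant are
$n^{0.03}$. For fixed $\gamma$ and a unit vector $w$, Hoeffding's inequality shows
that $\sum_iw_ih((H\gamma)_i)$ is within $n^{0.035}$ of its mean, except with
probability $2\exp(-2n^{0.01})$. Take a union bound over an orthonormal basis of
$W$ and an $n^{-2}$-net of the ball of vectors $\gamma$, and extend to the ball by
(a). Finally, if $\xi$ is centred normal with variance $V\le25aL$, then
Cauchy--Schwarz gives
$0\le\mathbb E(e^\xi-h(\xi))\le\exp(V-(0.03L)^2/(4V))\le1/n$.
\end{proof}

In particular, w.o.p.\ all payoffs are at most $2L^{0.6}$ in absolute value. We
say that a vector is \emph{near} a subspace if its distance from it is negligible.
Lemma~\ref{lem:gauss} applies to vectors near $\cE$ or $\cF$ up to negligible
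errors, which we omit.

Put $\lambda=|p|+|q|\in[2n^{-1/2},2]$. Let $\tau_z$ be the first time at which
\begin{equation}\label{eq:horizon}
 \int_0^\tau\lambda\ge L^3\qquad\text{or}\qquad
 \max\{\|p^\circ\|_\infty,\|q^\circ\|_\infty\}\ge n^{-0.45}\lambda .
\end{equation}

\begin{proposition}[Reconstruction from few queries]\label{prop:sim}
For every initial state $z$, a procedure with $O(L^{42})$ queries outputs
piecewise polynomial curves $\hat r$ in $\cE$ and $\hat s$ in $\cF$ with the
following property. W.o.p., $\hat r-r$, $\hat s-s$, and their right derivatives
are negligible uniformly on $[0,\tau_z]$. If $p_0(0)=q_0(0)=0$, all queries are
orthogonal to $e_0$.
\end{proposition}
\begin{proof}
For $m=2^j\lceil L^{17}\rceil$, $j\ge0$, set $K_m=L^8m^2$ and $D_m=2L^4m$. We use
these levels up to the first one with $6K_m\ge n$, so that always $K_m<n$.

\emph{The procedure at level $m$.}
Start from $(0,0)$ and make $\lfloor L^8m\rfloor$ steps. At the current point
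$(\hat r,\hat s)$, let $\hat\lambda=|P_z(\hat r)|+|Q_z(\hat s)|$. Compute the
Taylor polynomial of degree $m$ of the solution of \eqref{eq:cum} through this
point, and follow it for time $1/(200D_m\hat\lambda)$. Each Taylor coefficient is
determined by the images of the earlier ones under $A$ and $B^\top$. Querying every
coefficient thus takes at most $K_m$ queries to each matrix in total. The assertion about
$e_0$ is immediate.

The same polynomials arise if $A,B^\top$ are replaced by
$A\Pi_{\cE},B^\top\Pi_{\cF}$. By Lemma~\ref{lem:gauss}(a), the rows of these
matrices have norm at most $D_m$. Complex displacements of norm at most
$1/(10D_m)$ then change each score by at most $1/10$. For such displacements, the
projected vector field is holomorphic and each of its two components has norm at
most $2\hat\lambda$. The projected solution is therefore holomorphic on the disc
of radius $1/(20D_m\hat\lambda)$, which is ten times the step. The projected field
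has Lipschitz constant $O(D_m\hat\lambda)$ and agrees with the true field on
$\cE\times\cF$. By Cauchy's estimates, $(\hat r,\hat s)$ solves \eqref{eq:cum} with
residual $O(10^{-m})$.

\emph{Stability.}
We show by downward induction that the error at level $m$ is at most $e^{-m}$ on
$[0,\tau_z]$. At the top level, take both query spaces to be $\mathbb R^n$.
Otherwise, combine the procedures at levels $m$ and $2m$ and also query $e_0$. In
either case Lemma~\ref{lem:gauss} applies with some $K\le\min\{n,6K_m\}$, and
$r,s$ are within $e^{-2m}$ of the query spaces.

Let $d=\hat r-r$ and $\tilde d=\hat s-s$ at level $m$, and work up to the first
time at which $|d|+|\tilde d|=n^{-2}$. Until then, each step adds at least
$1/(600D_m)$ to $\int\lambda$, so the steps are not exhausted before $\tau_z$.
The vector $\delta=P_z(\hat r)-p$ satisfies
\[
 |\delta_i|\le Cp_i\Bigl(|(Ad)_i|+\sum_kp_k|(Ad)_k|\Bigr).
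\]
We bound the right-hand side up to errors $n^Ce^{-2m}$. We have
$\|Ae_0\|_\infty\le L$ and $\|Ad^\circ\|_\infty\le L\sqrt K|d^\circ|$. By
\eqref{eq:horizon}, $|p^\circ|^2\le\|p^\circ\|_\infty\le n^{-0.45}\lambda$. Applying
Lemma~\ref{lem:gauss}(b) with $w=p^\circ$, and with $w_i=\sqrt{p_i}$ after
Cauchy--Schwarz, gives
\begin{align*}
 |p^\circ\circ Ad^\circ|&\le L\lambda(1+\sqrt K\,n^{-0.45})|d^\circ|,\\
 |p^\circ|\sum_kp_k|(Ad^\circ)_k|&\le L|p^\circ|(1+\sqrt{K\lambda})|d^\circ|
 \le L\lambda(1+\sqrt K\,n^{-0.225})|d^\circ|.
\end{align*}
Since $K\le n$, it follows that
\[
 |\delta_0|\le CL\lambda(|d_0|+K^{1/2}|d^\circ|),\qquad
 |\delta^\circ|\le CL\lambda(|d_0|+K^{0.3}|d^\circ|).
\]
Hence $N=|d_0|+|\tilde d_0|+K^{1/4}(|d^\circ|+|\tilde d^\circ|)$ satisfies
$\dot N\le CLK^{0.3}\lambda N+n^Ce^{-2m}$ almost everywhere. We have
$\int\lambda\le L^3$ and $\tau_z\le L^3\sqrt n$, so Gr\"onwall's inequality gives
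\[
 N\le n^C\exp(-2m+CL^{6.4}m^{0.6})\le e^{-m},
\]
because $m\ge L^{17}$. The error never reaches $n^{-2}$, and the induction is
complete. The lowest level is the required procedure. The bound on derivatives
follows from the residual bound.
\end{proof}

\section{The covariance equation}\label{sec:cov}
We now derive a closed equation for the inner products of two trajectories and
solve it. This yields Theorem~\ref{thm:overlap}.

Use the time $\theta$ defined by $\tau=\sqrt n\tanh\theta$, and write a prime for
$d/d\theta$. Thus $r'=\sqrt n\sech^2\theta\cdot q$ and
$\lambda\,d\tau=(|r'|+|s'|)\,d\theta$.

Two initial states $z^1,z^2$ have \emph{overlap} $\chi\in\{1,2\}$ if all their
coordinates are $O(L^2/n)$, and both $n\ip{p^1(0)}{p^2(0)}$ and
$n\ip{q^1(0)}{q^2(0)}$ equal $\chi+O(n^{-1/3})$. A state is \emph{regular} if it
has overlap $2$ with itself. Uniform points of a simplex are normalized vectors of
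independent exponential variables. Truncation and Hoeffding's inequality
therefore show that, w.o.p.\ under $\nu$, one state is regular and two independent
states have overlap $1$, with implied constants $1$.

To \emph{delete} an action is to set its initial probability to zero and
renormalize. Deleting boundedly many actions changes only the implied constants.
Let $\bar z=(\bar p(0),\bar q(0))$ be $z$ with both actions $0$ deleted. Along the
trajectory from $z$, we have $q^\circ=(1-q_0)Q_{\bar z}(s)$.

Call $s$ \emph{moderate} if $|s|^2\le5aL$ and $|(B^\top s)_j|\le L/100$ for all
$j\ne0$, and likewise for $r$ with $A$. Fix states of overlap $\chi$ and a
procedure with polylogarithmically many queries. Apply Lemma~\ref{lem:gauss}(c)
with the weights $\bar q^1(0)$, $\bar q^2(0)$ and $n\bar q^1(0)\circ\bar q^2(0)$,
whose norms are $O(L^4/\sqrt n)$. W.o.p., all moderate $s^1,s^2$ near $\cF$
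satisfy
\begin{equation}\label{eq:lln}
\begin{aligned}
 \ip{\bar q^1(0)}{e^{B^\top s^1}}&=e^{|s^1|^2/2}(1+O(n^{-1/4})),\\
 n\ip{Q_{\bar z^1}(s^1)}{Q_{\bar z^2}(s^2)}&=\chi e^{\ip{s^1}{s^2}}+O(n^{-1/4}).
\end{aligned}
\end{equation}

A trajectory is \emph{tame} on $[0,\Theta]$ if, throughout this interval, $r,s$
are moderate, $p_0,q_0\le n^{-1/3}$, and $\int\lambda\,d\tau\le L^2$. Its nontarget
probabilities are then $O(L^2n^{-0.98})$, so the time $\tau_z$ has not been
reached. Define
\[
 \Psi_\chi(\theta,\vartheta)=-2\log\bigl(1-\tfrac\chi2\tanh\theta\tanh\vartheta\bigr).
\]
In the variables $T=\tanh\theta$ and $T'=\tanh\vartheta$, this function vanishes
on the axes and solves Liouville's equation
$\partial_T\partial_{T'}\Psi=\chi e^\Psi$. Moreover,
\begin{equation}\label{eq:kernel}
 \Psi_2(\theta,\theta)=4\log\cosh\theta\le4\theta,\qquad
 \sech^2\theta\sech^2\vartheta\,e^{\Psi_2(\theta,\vartheta)}=\sech^2(\theta-\vartheta).
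\end{equation}

\begin{lemma}\label{lem:liouville}
Fix $z^1,z^2$ with overlap $\chi$. W.o.p., the following holds for every
$\Theta\le aL+1$ such that both trajectories are tame on $[0,\Theta]$. For
$\theta,\vartheta\le\Theta$,
\begin{equation}\label{eq:pde}
 \partial_\theta\partial_\vartheta\ip{r^1(\theta)^\circ}{r^2(\vartheta)^\circ}
 =\sech^2\theta\sech^2\vartheta\,
 \bigl(\chi e^{\ip{s^1(\theta)}{s^2(\vartheta)}}+O(n^{-1/4})\bigr).
\end{equation}
Suppose also that, for some $\eta\in[0,1/10]$, the products
$r^1_0(\theta)r^2_0(\theta)$ and $s^1_0(\theta)s^2_0(\theta)$ are at most
$\eta e^{-10(\Theta-\theta)}+n^{-1/4}$ on $[0,\Theta]$. Then
\begin{equation}\label{eq:gram}
 |\ip{r^1(\theta)}{r^2(\vartheta)}-\Psi_\chi(\theta,\vartheta)|\le5\eta+n^{-1/5}.
\end{equation}
\end{lemma}
\begin{proof}
Combine the two procedures of Proposition~\ref{prop:sim}. Then \eqref{eq:lln} and
$q_0^1,q_0^2\le n^{-1/3}$ give \eqref{eq:pde}. Let $\Delta(\theta)$ be the maximum
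over $[0,\theta]^2$, and over both players, of the left-hand side of
\eqref{eq:gram}. Integrate \eqref{eq:pde} and subtract the equation for
$\Psi_\chi$. The target coordinates are nondecreasing, and $\Psi_\chi\le\Psi_2$.
As long as $\Delta\le1$, \eqref{eq:kernel} therefore gives
\begin{align*}
 \Delta(\theta)&\le\eta e^{-10(\Theta-\theta)}+Cn^{-1/4}
 +\int_0^\theta\!\!\int_0^\theta4\sech^2(x-y)\,\Delta(\max\{x,y\})\,dx\,dy\\
 &\le\eta e^{-10(\Theta-\theta)}+Cn^{-1/4}+8\int_0^\theta\Delta .
\end{align*}
By Gr\"onwall's inequality,
$\Delta\le5\eta+Cn^{-1/4}e^{8\Theta}\le5\eta+n^{-1/5}<1$.
\end{proof}

\begin{proposition}[Typical trajectories]\label{prop:typical}
Fix a regular state $z$ and $\Theta\le aL+1$. Outside an event of probability
$n^3\exp(-10^{-6}L^2/(\Theta+1))+n^{-\omega(1)}$, the trajectory is tame on
$[0,\Theta]$, all its scores there are at most $L/200$ in absolute value, and
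\begin{equation}\label{eq:typical}
\begin{aligned}
 \ip{r(\theta)}{r(\vartheta)}&=\Psi_2(\theta,\vartheta)+O(n^{-1/5}),\\
 \ip{r'(\theta)}{r'(\vartheta)}&=2\sech^2(\theta-\vartheta)+O(n^{-1/5})
\end{aligned}
\end{equation}
for $\theta,\vartheta\le\Theta$, together with the same estimates for $s$.
\end{proposition}
\begin{proof}
Consider the trajectory from $z$ and the $2n$ trajectories obtained by deleting
one action. Stop at $\Theta$, or earlier if one of them has a score of absolute
value $L/100$, or $\max\{|r|^2,|s|^2\}=5aL$, or $\int\lambda\,d\tau=L^2$. Here the
scores of the actions $0$ are included. Until then, all these trajectories are
tame, and $r_0,s_0,r_0',s_0'\le n^{-0.47}$.

Apply Lemma~\ref{lem:liouville} with $\chi=2$ and $\eta=0$ to all pairs. Each
trajectory satisfies \eqref{eq:typical}, so $|r|^2,|s|^2\le4\Theta+1$ and
$\int\lambda\,d\tau=O(L)$. Expanding the square in \eqref{eq:gram} shows that any
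two of the curves $r$ are within $2n^{-1/10}$ of each other. By
Proposition~\ref{prop:sim} and Lemma~\ref{lem:gauss}(a), their scores differ by at
most $CL^{21}n^{-1/10}\le1$.

The curve $r^{(i)}$ with row action $i$ deleted is independent of row $i$ of $A$.
At a fixed time, the probability that $|r^{(i)}|^2\le4\Theta+1$ and
$|(Ar^{(i)})_i|>L/300$ is therefore at most $2\exp(-10^{-6}L^2/(\Theta+1))$. Take a
union bound over all $2n$ actions and a grid of spacing $1/n$ in
$\tau\in[0,\sqrt n]$. Scores change by at most $L/n$ between grid points. Hence
all scores of all the trajectories are at most $L/300+2$ in absolute value, and we
do not stop before $\Theta$.
\end{proof}

The exceptional probability tends to zero for $\Theta=aL+1$, and it is negligible
for fixed $\Theta$. Taking $\tanh\Theta=1-\varepsilon$ and using \eqref{eq:kernel}
proves Theorem~\ref{thm:overlap}.

\section{From large target scores to convergence}\label{sec:capture}
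This section gives a sufficient condition for entry into $\cS$, stated in terms of
the trajectory on which the target actions are absent
(Proposition~\ref{prop:capture}).

Let $\mathcal Z$ be the set of regular states with $p_0(0),q_0(0)\in[1/n,2/n]$.
For $z\in\mathcal Z$, let $(\bar r,\bar s)$ be the trajectory from $\bar z$. Set
\[
 \theta_*=aL,\qquad\theta_\pm=\theta_*\pm L^{-0.4}.
\]
Call $z$ \emph{good} if, on $[0,\theta_*+1]$, this trajectory is tame, satisfies
\eqref{eq:typical}, and has nontarget scores at most $L/200$ in absolute value.
This property depends only on the payoffs $A_{ij},B_{ij}$ with $i,j\ne0$.

We use two further conditions. The first concerns the target equilibrium:
\begin{equation}\label{eq:border}
 A_{00},B_{00}\in[\sqrt L,2\sqrt L],\qquad
 \min_{i\ne0}(A_{00}-A_{i0}),\ \min_{j\ne0}(B_{00}-B_{0j})\in[1/L,1].
\end{equation}
The second concerns the functions
\[
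 f(\theta)=(A\bar r(\theta))_0-L/2-4\theta,\qquad
 g(\theta)=(B^\top\bar s(\theta))_0-L/2-4\theta.
\]
We require that
\begin{equation}\label{eq:drive}
\begin{aligned}
 f(\theta)&\le-L^{0.1}/2-5(\theta_--\theta)&&(0\le\theta\le\theta_-),\\
 |f(\theta)-\sqrt L(\theta-\theta_*)|&\le L^{0.05}&&(\theta_-\le\theta\le\theta_+),
\end{aligned}
\end{equation}
and that $g$ satisfy the same inequalities.

\begin{proposition}\label{prop:capture}
For each $z\in\mathcal Z$, w.o.p.\ the following implication holds. If $z$ is
good and \eqref{eq:border} and \eqref{eq:drive} hold, then
$\phi_{\sqrt n}(z)\in\cS$.
\end{proposition}
\begin{proof}
Write
\[
 \delta r=r-\bar r=r_0e_0+b,\qquad\delta s=s-\bar s=s_0e_0+c,
\]
so that $b_0=c_0=0$. Let $\sigma$ be the minimum of $\theta_+$ and the first time at
which equality holds in one of the bounds
\begin{equation}\label{eq:boot}
 r_0,s_0\le L^{-0.4},\qquad|b|,|c|\le L^{-0.4},\qquad
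 \|Ab\|_\infty,\|B^\top c\|_\infty\le1,\qquad\int\lambda\,d\tau\le L^2.
\end{equation}
On $[0,\sigma]$, the scores differ from those of $(\bar r,\bar s)$ by
$O(L^{0.2})$, and $r,s$ are moderate. We have
\begin{equation}\label{eq:odds}
 \frac{p_0}{1-p_0}=\frac{p_0(0)}{1-p_0(0)}\cdot
 \frac{\exp(f+L/2+4\theta+A_{00}r_0+(Ab)_0)}{\ip{\bar p(0)}{e^{Ar}}}.
\end{equation}
The last denominator is at least $n^{-0.01}$, so $p_0\le n^{-1/3}$. Thus the
trajectory is tame on $[0,\sigma]$.

Since $\bar r_0=\bar s_0=0$, Lemma~\ref{lem:liouville} applies to the pair
$(z,\bar z)$ with $\eta=0$. Together with \eqref{eq:typical}, it gives
\begin{equation}\label{eq:orth}
 \ip{\bar r}{\delta r},\ \ip{\bar s}{\delta s}=O(n^{-1/5})\qquad\text{on }[0,\sigma].
\end{equation}
Hence $|r|^2,|s|^2=4\log\cosh\theta+o(1)$. By \eqref{eq:pde}, the nontarget parts
of $r'$ and $s'$ have norm at most $2$, so $\int\lambda\,d\tau=O(L)$. By
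\eqref{eq:lln}, the last denominator in \eqref{eq:odds} is
$(1+o(1))\cosh^2\theta$. Therefore, up to constant factors,
\begin{equation}\label{eq:target}
 s_0'\asymp e^{f+A_{00}r_0},\qquad r_0'\asymp e^{g+B_{00}s_0}
 \qquad\text{on }[0,\sigma].
\end{equation}

\emph{Step 1: before $\theta_-$.}
Integrating \eqref{eq:target} while $A_{00}r_0,B_{00}s_0\le1$ gives
\[
 r_0,s_0\le C\exp(-L^{0.1}/2-5(\theta_--\theta)).
\]
By continuity this holds up to $\min\{\sigma,\theta_-\}$. Apply
Lemma~\ref{lem:liouville} to the pair $(z,z)$ with $\eta=C\exp(-L^{0.1})$.
Expanding $|r-\bar r|^2$ gives
\begin{equation}\label{eq:early}
 |\delta r|,|\delta s|\le C\exp(-L^{0.1}/2).
\end{equation}
The vector $b$ is near the space obtained by combining the procedures for $z$ and
$\bar z$ with the query $e_0$. Hence $\|Ab\|_\infty\le CL^{21}|b|=o(1)$, and
$\sigma>\theta_-$.

\emph{Step 2: the response of the nontarget actions.}
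On $[\theta_-,\sigma]$ the factor $L^{21}$ is too large. We replace it by
$2L^{0.6}$ by approximating $b$ in a query space of bounded dimension.

First run the procedure for $\bar z$. In this step, $\cE,\cF\subseteq e_0^\perp$
denote its query spaces. Let $d=60$, and take equally spaced nodes
$\theta_1,\ldots,\theta_d$ in $[\theta_-,\theta_+]$. The procedure supplies vectors
$y_m\in\cE$ at negligible distance from $\bar r'(\theta_m)$. Put
$U_0=V_0=\mathbb Re_0$ and
\[
 U_{k+1}=U_k+\Pi_{\cE^\perp}\operatorname{span}
 \{y_m\circ B^\top v_1\circ\cdots\circ B^\top v_l:\ 1\le m,l\le d,\ v_1,\ldots,v_l\in V_k\},
\]
and define $V_{k+1}$ by interchanging the players. These spaces satisfy
$U_k\perp\cE$ and $V_k\perp\cF$. For $k<d$ they can be queried successively, and
their dimensions are bounded independently of $n$. Finally, run the procedure for
$z$. We use \eqref{eq:lln} for the combined procedure.

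We also apply Lemma~\ref{lem:gauss} to the queries in $U_k,V_k$, conditionally on
the procedure for $\bar z$. In part (c), take
$W=\operatorname{span}\{e\circ\tilde e:e,\tilde e\in\cE\}$. Write
$\omega(v)=e^{B^\top v-|v|^2/2}-1$. Let $v\in V_{d-1}$ with $|v|\le3$, and let
$y$ be near $\cE$ with $|y|\le C$ and $\|y\|_\infty\le n^{-0.45}$. Part (a), and
part (c) with weights $e\circ y$ and $y\circ y$, give
\begin{equation}\label{eq:fresh}
\begin{gathered}
 \|B^\top v\|_\infty\le2L^{0.6}|v|,\qquad|\Pi_{\cE}(y\circ\omega(v))|\le n^{-0.4},\\
 \sum_jy_j^2e^{(B^\top v)_j}\le C|y|^2+n^{-0.4}.
\end{gathered}
\end{equation}
The vectors $\bar r'(\theta)$ and $y_m$, and linear combinations of boundedly many of
them with bounded coefficients, are admissible choices of $y$.

Fix $\theta\in[\theta_-,\sigma]$, and let $v$ be either $0$ or
$\Pi_{V_k}\delta s$. Then $|v|\le2L^{-0.4}$, $\ip{\delta s}{v}=|v|^2$, and
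$\ip{\bar s}{v}$ is negligible. Both $s$ and $\bar s+v$ are moderate. By
\eqref{eq:lln}, \eqref{eq:typical} and \eqref{eq:orth},
\[
 n\sech^4\theta\,|Q_{\bar z}(s)-Q_{\bar z}(\bar s+v)|^2
 =2\bigl(e^{|\delta s|^2}-e^{|v|^2}\bigr)+O(n^{-1/5})
 \le C|\delta s-v|^2+O(n^{-1/5}).
\]
The first line of \eqref{eq:lln} gives
$Q_{\bar z}(\bar s+v)=(1+O(n^{-1/4}))\,Q_{\bar z}(\bar s)\circ(1+\omega(v))$. Since
$q_0\le n^{-1/3}$, we obtain
\begin{equation}\label{eq:response}
 |b'-\bar r'\circ\omega(v)|\le C|\delta s-v|+O(n^{-1/10}).
\end{equation}
Taking $v=0$ and using \eqref{eq:early} shows that $|b|,|c|=O(L^{-0.8})$.

We claim that, on $[\theta_-,\sigma]$ and for $0\le k<d$,
\begin{equation}\label{eq:induct}
 \dist(\delta r,U_k),\ \dist(\delta s,V_k)=O(L^{-0.4(k+1)}).
\end{equation}
This holds for $k=0$. Assume it for some $k<d-1$, and take
$v=\Pi_{V_k}\delta s$. We approximate $\bar r'\circ\omega(v)$ in three stages.
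\begin{enumerate}
\item Replace $\bar r'(\theta)$ by the value $y$ at $\theta$ of the Lagrange
interpolant of $y_1,\ldots,y_d$. By \eqref{eq:typical}, $|\bar r'(\theta)-y|^2$ is,
up to $O(n^{-1/5})$, the interpolation error functional applied in both variables
to $2\sech^2(\theta-\vartheta)$. This kernel has bounded derivatives, so
$|\bar r'(\theta)-y|=O(L^{-0.4d})$. By the last bound in \eqref{eq:fresh}, the
product with $\omega(v)$ changes by $O(L^{-0.4d})$.
\item Project $y\circ\omega(v)$ onto $\cE^\perp$. This changes it by at most
$n^{-0.4}$.
\item Replace $e^{B^\top v}$ by its Taylor polynomial of degree $d$. For $v\ne0$,
the squared remainder in coordinate $j$ is at most
$C|v|^{2d+2}\cosh(3(B^\top v)_j/|v|)$. By \eqref{eq:fresh}, the change is
$O(|v|^{d+1})$.
\end{enumerate}
The resulting vector lies in $U_{k+1}$, because $\Pi_{\cE^\perp}y=0$. By
\eqref{eq:response}, $\dist(b',U_{k+1})=O(L^{-0.4(k+1)})$. Integrate over an
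interval of length at most $2L^{-0.4}$, and use \eqref{eq:early} and
$e_0\in U_{k+1}$. This proves \eqref{eq:induct} for $k+1$.

Split $b$ into its projection onto $U_{d-1}$ and a remainder. The remainder has
norm $O(L^{-24})$ and is near the combined query space. Hence
\[
 \|Ab\|_\infty\le CL^{0.6}L^{-0.8}+CL^{21}L^{-24}=o(1).
\]
Thus the only bounds in \eqref{eq:boot} that can be attained are those on
$r_0,s_0$.

\emph{Step 3: mutual reinforcement.}
Put $R_1=e^{A_{00}r_0}$, $R_2=e^{B_{00}s_0}$, $h=e^{\sqrt L(\theta-\theta_*)}$, and
$\Gamma=\exp(2L^{0.05})$. At $\theta_-$, both $R_i$ are $1+o(1)$. On
$[\theta_-,\sigma]$, \eqref{eq:border}, \eqref{eq:drive} and \eqref{eq:target} give
\[
 \Gamma^{-1}hR_1R_2\le R_i'\le\Gamma hR_1R_2\qquad(i=1,2).
\]
Thus $R_1'/R_2'$, and hence $R_1/R_2$, lies in $[\Gamma^{-2},\Gamma^2]$.
Consequently,
\begin{equation}\label{eq:blow}
 \Gamma^{-3}h\le(-1/R_1)'\le\Gamma^3h.
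\end{equation}
If $\sigma=\theta_+$, integrating the lower bound gives
$1\ge\Gamma^{-3}\exp(L^{0.1})/(2\sqrt L)$, which is false. Hence
$\max\{r_0,s_0\}=L^{-0.4}$ at $\sigma$, and
$R_1,R_2\ge\Gamma^{-2}\exp(L^{0.1})$ there. Integrating the upper bound in
\eqref{eq:blow} now gives $h(\sigma)\ge\Gamma^{-3}$. By \eqref{eq:target},
$r_0',s_0'\ge\exp(L^{0.1}/2)$ at $\sigma$. At this time, therefore,
\begin{equation}\label{eq:ahead}
 p_0\ge\frac{e^{L^{0.1}/2}\cosh^2\sigma}{\sqrt n},\qquad
 |p^\circ|\le L^{-30}p_0,\qquad\|p^\circ\|_\infty\le n^{-0.47}p_0,
\end{equation}
and the same holds for $q$.

\emph{Step 4: entry into the capture region.}
Return to the time $\tau$. As long as \eqref{eq:ahead} holds for both players and
$\tau\le\tau_z$, Proposition~\ref{prop:sim} gives
$\|Aq^\circ\|_\infty\le CL^{21}|q^\circ|$. Then, for $i\ne0$,
\[
 \frac d{d\tau}\log\frac{p_0}{p_i}\ge\frac{q_0}L-2\|Aq^\circ\|_\infty\ge\frac{q_0}{2L}.
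\]
All ratios $p_i/p_0$ and $q_j/q_0$ decrease, so \eqref{eq:ahead} persists. In
particular, the second alternative in \eqref{eq:horizon} does not occur.

Once $r_0$ has grown by $6L^2$, every $p_i/p_0$ with $i\ne0$ is at most $n^{-3}$,
and symmetrically for $s_0$. Until one of these happens, the bound
$\lambda\le2(p_0+q_0)$ shows that $\int\lambda$ grows by at most $24L^2$. One
target probability then exceeds $1/2$, so the other event follows within time
$12L^2$. Thus $\int\lambda=O(L^2)$, and both occur before $\tau_z$. Since $p_0,q_0$
are increasing, \eqref{eq:ahead} bounds the time needed after $\sigma$ by
\[
 6L^2e^{-L^{0.1}/2}\sqrt n\sech^2\sigma<\sqrt n\,(1-\tanh\sigma).
\]
Hence $X,Y\ge3L$, with zero shifts, at some time $\tau<\sqrt n$. For $y\ge2L$,
every numerator in the definition of $F(y)$ is at least $1/L-2L/n>0$, and likewise
for $G$. The base points $X_0=Y_0=2L$ therefore give $E>0$. Forward invariance
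completes the proof.
\end{proof}

\section{How many initial states are captured?}\label{sec:count}
We bound the measure of the states satisfying \eqref{eq:drive} by a second-moment
argument, and then prove Theorem~\ref{thm:main}. The argument works because
$\Psi_1$ is bounded: trajectories from independent initial states eventually move
in almost orthogonal directions.

\begin{proposition}\label{prop:count}
With probability tending to one, the good states in $\mathcal Z$ that satisfy
\eqref{eq:drive} have $\nu$-measure at least $2n^{-C_0}$. This event is independent
of column $0$ of $A$ and row $0$ of $B$.
\end{proposition}
\begin{proof}
Let $\alpha=(A_{0j})_{j\ne0}$ and $\beta=(B_{i0})_{i\ne0}$. Then
$(A\bar r)_0=\ip\alpha{\bar r}$ and $(B^\top\bar s)_0=\ip\beta{\bar s}$. The curves
$\bar r,\bar s$ depend only on the payoffs with $i,j\ne0$, which proves the
independence statement. Set $\theta_0=L^{0.01}$ and
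\[
 u_1=\bar r(\theta_*)-\bar r(\theta_0),\qquad u_2=\bar r'(\theta_*).
\]

\emph{Pairs of initial states.}
We have $\nu(\mathcal Z)\to(e^{-1}-e^{-2})^2>1/20$. By
Proposition~\ref{prop:typical} and Markov's inequality, with probability tending
to one the good states have measure at least $1/20$. For two good states of overlap
$1$, Lemma~\ref{lem:liouville} and $e^{\Psi_1}\le4$ give, w.o.p.,
\[
 |\ip{(\bar r^1)'(\theta)}{(\bar r^2)'(\vartheta)}|\le C\sech^2\theta\sech^2\vartheta.
\]
All inner products between $u_1,u_2$ for the first state and $u_1,u_2$ for the
second are then at most $L^{-2}$ in absolute value, and likewise for the column
player. By Markov's inequality, with probability tending to one this holds for all
pairs of good states outside a set of $\nu\otimes\nu$-measure $n^{-2C_0}$. Fix
payoffs with $i,j\ne0$ that have both properties. Only $\alpha,\beta$ remain
random.

\emph{The second moment.}
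For a good state, \eqref{eq:typical} gives
\[
 |u_1|^2=(4+o(1))aL,\qquad\ip{u_1}{u_2}=2+o(1),\qquad|u_2|^2=2+O(n^{-1/5}).
\]
Let $\mathcal G_z$ be the event that
\[
 \ip\alpha{u_1}-L/2-4\theta_*\in[0,1],\qquad\ip\alpha{u_2}-\sqrt L\in[0,1],
\]
and that the corresponding conditions hold for $\beta,\bar s$. On this event, the
projection of $\alpha$ onto the span of $u_1,u_2$ is $k_1u_1+k_2u_2$, where
\[
 k_1=\frac1{8a}+1+o(1),\qquad k_2=\frac{\sqrt L}2+O(1).
\]
Its squared norm is at most $(1/(16a)+2)L$. The Gaussian density therefore gives
$\Pr(\mathcal G_z)\ge n^{-0.7C_0}$.

The normalized variables $\ip\alpha{u_i}/|u_i|$ have covariance matrix $I+o(1)$
and are $O(\sqrt L)$ on $\mathcal G_z$. For a nonexceptional pair of states, their
cross-covariances are $O(L^{-2})$. On $\mathcal G_{z^1}\cap\mathcal G_{z^2}$, the
joint density is thus $\exp(O(1/L))$ times the product of the two densities.
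Let $N$ be the $\nu$-measure of the good states for which $\mathcal G_z$ occurs.
We have shown that
\[
 \mathbb EN\ge n^{-0.7C_0}/20,\qquad
 \mathbb EN^2\le(1+o(1))(\mathbb EN)^2+n^{-2C_0}.
\]
By Chebyshev's inequality, $N\ge\mathbb EN/2$ with probability tending to one.

\emph{The shape of the path.}
It remains to show that, given $\mathcal G_z$, condition \eqref{eq:drive} fails
with probability $o(1)$, uniformly over good $z$. Markov's inequality then shows
that, with probability tending to one, these failures remove at most
$\mathbb EN/4$ from $N$.

Write $\ip\alpha{\bar r(\theta)}=x(\theta)+\xi(\theta)$, where
$x(\theta)=\ip{k_1u_1+k_2u_2}{\bar r(\theta)}$. By \eqref{eq:typical},
\[
 x'(\theta)=2k_1\bigl(\tanh(\theta_*-\theta)+\tanh(\theta-\theta_0)\bigr)
 +2k_2\sech^2(\theta-\theta_*)+o(1).
\]
Thus $x'=O(1)$ on $[0,\theta_0]$, $x'\ge10$ on $[\theta_0,\theta_*]$, and
$x'=\sqrt L+O(1)$ on $[\theta_-,\theta_+]$. The definition of $\mathcal G_z$ gives
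$x(\theta_*)=L/2+4\theta_*+O(\theta_0)$. Hence
\begin{equation}\label{eq:mean}
\begin{aligned}
 x(\theta)-L/2-4\theta&\le-L^{0.1}-6(\theta_--\theta)+O(\theta_0)&&(0\le\theta\le\theta_-),\\
 x(\theta)-L/2-4\theta&=\sqrt L(\theta-\theta_*)+O(\theta_0)&&(\theta_-\le\theta\le\theta_+).
\end{aligned}
\end{equation}

The process $\xi$ is centred Gaussian and independent of $\mathcal G_z$, and
$\xi(\theta_*)=\xi(\theta_0)$. By \eqref{eq:typical},
$|\bar r(\theta)-\bar r(\vartheta)|^2=4\log\cosh(\theta-\vartheta)+o(1)$. Therefore
\[
 \operatorname{Var}\xi(\theta)\le C(\theta_0+|\theta-\theta_*|),\qquad
 \operatorname{Var}\xi'(\theta)\le3.
\]
At each integer $\theta$, the probability that
$|\xi(\theta)|>(L^{0.04}+|\theta-\theta_*|)/2$ is at most $2\exp(-L^{0.04}/C)$. The
integral of $|\xi'|$ over a unit interval has bounded moments of every order, so it
exceeds $L^{0.04}/3$ with probability $o(1/L)$. With probability $1-o(1)$, we thus
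have $|\xi(\theta)|\le L^{0.04}+|\theta-\theta_*|$ throughout $[0,\theta_+]$.
Together with \eqref{eq:mean}, this gives \eqref{eq:drive} for $f$. The argument
for $g$ is the same.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Omega$ be the event that $(0,0)$ is a Nash equilibrium, so that
$\Pr(\Omega)=n^{-2}$. By symmetry, the expected number of equilibria violating the
theorem equals the probability, given $\Omega$, that $(0,0)$ violates it. We show
that this probability tends to zero. Negligible probabilities remain negligible
after conditioning on $\Omega$.

The event $\Omega$ involves only column $0$ of $A$ and row $0$ of $B$. Given
$\Omega$, each of $A_{00},B_{00}$ is the maximum of $n$ independent standard normal
variables. Such a maximum is $(1+o(1))\sqrt{2L}$ in probability, and its gap to
the second largest value, multiplied by $\sqrt{2L}$, converges in law to a unit
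exponential variable \cite[Chapters~1 and~2]{LLR}. Thus \eqref{eq:border} holds
with conditional probability tending to one.

(iii) By Proposition~\ref{prop:capture}, Fubini's theorem and Markov's inequality,
with conditional probability tending to one the implication in that proposition
fails on a set of measure at most $n^{-C_0}$. Proposition~\ref{prop:count} is
unaffected by the conditioning. Subtracting gives (iii).

(i) Let $k$ be the second-best row against column $0$, and put
$J_*=\{l\ne0:A_{0l}-A_{kl}\le-1\}$. The index $k$ is independent of the other
columns, and a centred normal variable of variance $2$ is at most $-1$ with
probability greater than $0.23$. Hence $|J_*|\ge n/5$ with conditional probability
tending to one. Define $I_*$ by interchanging the players.

For any shifts and base points, $E>0$ implies $F(Y)>0$ or $G(X)>0$. In the first
case, let $\rho_l=q_l/q_0$ for $l\in J_*$ and let the other $\rho_l$ tend to zero in
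the definition of $F(Y)$. Since $A_{00}-A_{k0}\le1$, this gives
$q_0\ge\sum_{l\in J_*}q_l$. Therefore
\begin{equation}\label{eq:contain}
 \cS\subseteq\Bigl\{q_0\ge\sum_{l\in J_*}q_l\Bigr\}\cup\Bigl\{p_0\ge\sum_{i\in I_*}p_i\Bigr\}.
\end{equation}
The representation of $\nu$ by exponential variables gives, for $R>0$,
\begin{equation}\label{eq:expo}
 \nu\Bigl(Rq_0\ge\sum_{l\in J_*}q_l\Bigr)=(1+1/R)^{-|J_*|}.
\end{equation}
Taking $R=1$ proves (i).

(ii) Apply Proposition~\ref{prop:typical} with $\tanh\Theta=1-\varepsilon$. With
conditional probability tending to one, outside a set of initial states of measure
$n^{-M}/2$, all scores at time $(1-\varepsilon)\sqrt n$ are at most $L/200$ in
absolute value. For these states, each probability ratio has changed by a factor
of at most $n^{0.01}$. By \eqref{eq:contain} and \eqref{eq:expo}, those that have
entered $\cS$ have measure at most $2(1+n^{-0.01})^{-n/5}\le n^{-M}/2$.
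\end{proof}

\section{Limitations}
\begin{itemize}
\item The payoffs are Gaussian and independent across players. The experiments in
\cite{Hirota1} use uniform payoffs, for which the conditioning argument of
Section~\ref{sec:query} is not available.
\item The exponent $C_0=10^6$ is not optimized. The results are asymptotic and give
no information at the sizes used in experiments.
\item We give no upper bound on the full basin. Whether its probability tends to
zero remains open.
\item The polynomially large certified set is a preimage under the flow. We do not
obtain a closed-form test of the initial state with this coverage.
\item Only two-player dynamics in continuous time are treated.
\end{itemize}

\end{document}
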